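\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{framework}{Framework}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Dynamic Regret for Selecting Subspaces with Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Menickelly modeled the choice of a search direction in a subspace optimization method as a linear bandit problem. In each of $K$ rounds one selects a unit vector in $\R^d$, observes the exact directional derivative along it, and is compared with the norm of the current gradient. If the gradients have norm at most $G$ and trace a path of length at most $W$, the tuned regret bound for Menickelly's upper confidence bound method scales as $W^{1/4}(KG)^{3/4}$.

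We determine the minimax dynamic regret of this problem up to universal constants, in all four parameters. Apart from the trivial cap $KG$, it is of order $W(d+\log\log(KG/W))$ for randomized methods and $dW+(dW^2KG)^{1/3}$ for deterministic methods. The randomized rate is attained, in expectation and with high probability, by a method that has no parameters and needs no knowledge of $K$, $G$, or $W$. It remains valid when gradients depend on earlier actions, as they do in optimization. The lower bounds show that the iterated logarithm cannot be removed, even in the plane.
\end{abstract}

\section{Introduction}
Our motivation is the unconstrained problem
\[
\min_{x\in\R^d} f(x),\qquad d\ge 2,
\]
for objectives of the following kind.

\begin{assumption}\label{ass:f}
The function $f:\R^d\to\R$ is bounded below and has an $L$-Lipschitz gradient.
\end{assumption}

Forward-mode algorithmic differentiation supplies one directional derivative of $f$ for roughly the price of a function value, whereas a full gradient takes $d$ such calls. Subspace methods therefore work with only a few directions at each incumbent $x_k$. The decrease that they can guarantee depends on how much of $\nabla f(x_k)$ those directions capture. A uniformly random direction captures a fraction of order $d^{-1/2}$ of the norm.

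Menickelly \cite{menickelly} proposed to learn better directions from the derivatives already observed, by treating the gradient as the drifting parameter of a linear bandit. The main result of that paper \cite[Theorem 1]{menickelly} bounds the dynamic regret of a deterministic sliding-window upper confidence bound (UCB) method by
\begin{equation}\label{eq:source}
2M\sqrt{\frac{d(M+1)}{\lambda}}\,V_K+\sqrt{\frac{8\lambda dK\sum_{k=1}^K U_k^2}{M}\log\Bigl(1+\frac{M}{\lambda d}\Bigr)}.
\end{equation}
Here $M$ is the window length, $\lambda$ is a regularizer, $V_K$ is the total variation of the gradients, and the bounds $U_k\ge\|\nabla f(x_k)\|$ must be supplied to the method.\footnote{The proof of \cite[Lemma 4]{menickelly} uses $1+y\ge e^{y/2}$, $y\in[0,1]$, for a quantity $y$ that can equal $1/\lambda$. We therefore read \eqref{eq:source} with $\lambda\ge1$.}
With $\lambda=1$, $U_k=G$, $\|\nabla f(x_1)\|+V_K\le W$, and a tuned window, \eqref{eq:source} gives $\widetilde{\mathcal O}(\sqrt d\,W^{1/4}(KG)^{3/4})$. We ask what the best possible bound is for the same regret and the same feedback.

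\subsection{Contributions}
We answer this question up to universal constants. Throughout, let
\[
\Lambda(x):=1+\log\bigl(1+\log(1+x)\bigr),\qquad x\ge0.
\]
This function is increasing and concave, and it grows like $\log\log x$.

In Section~\ref{sec:rand} we give a randomized method with regret
\[
\mathcal O\bigl(W\,(d+\Lambda(KG/W))\bigr)
\]
(Theorem~\ref{thm:main}). The power of $K$ in \eqref{eq:source} is thus replaced by an iterated logarithm, and none of $M$, $\lambda$, or $U_k$ is needed. The method perturbs a current direction at random. Any discrepancy that it observes either improves that direction or can be charged to drift, and the discrepancies determine how far later perturbations may go.

Since \eqref{eq:source} is a deterministic guarantee, in Section~\ref{sec:det} we also give a deterministic method. When tuned, its regret is
\[
\mathcal O\bigl(dW+(dW^2KG)^{1/3}\bigr)
\]
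(Theorem~\ref{thm:det}). In Section~\ref{sec:lower} we prove that each bound is optimal within its class of methods (Theorem~\ref{thm:minimax}). As in \cite{menickelly}, these results measure alignment with the gradient. They are not complexity bounds for minimizing $f$.

\subsection{Related Work}
In this discussion we take $G=1\le W$. Variation budgets for bandits were studied by Besbes et al.\ \cite{besbes}. For linear bandits with noisy rewards, Cheung et al.\ \cite{cheung} proved a lower bound of order $d^{2/3}W^{1/3}K^{2/3}$ and introduced the sliding-window method on which \cite{menickelly} builds. The dependence $W^{1/3}K^{2/3}$ is attained without knowledge of $W$ by Wei and Luo \cite{weiluo}, and for changing action sets by Hu et al.\ \cite{hu}. The variance-dependent rates of Wang et al.\ \cite{wang} retain a term of this order when the noise vanishes.

For finitely many arms and exact rewards, the optimal dependence is $\sqrt{WK}$; see Wei et al.\ \cite{weihonglu} and the sharp form due to Zhang \cite{zhang}. The periodic probing that achieves this rate transfers to our problem. Measuring all coordinates once every $H$ rounds costs $\mathcal O(dK/H+HW)$, or $\mathcal O(\sqrt{dWK})$ after tuning. This is the strongest guarantee that we know how to extract from earlier work. Both of our rates have a smaller exponent of $K$, which is possible because the action set is curved.

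That a small perturbation on the sphere has only quadratic cost is well known. It is exploited in stationary problems by Rusmevichientong and Tsitsiklis \cite{rt} and, under vanishing noise, by Lumbreras and Tomamichel \cite{lt}. Mayo \cite{mayo} uses it for static regret in adversarial problems. Our randomized method is related to random search with adaptive step sizes \cite{ss}, to the choice between opposite perturbations in \cite{bgr}, and to the differencing of consecutive observations in \cite{residual}. An iterated logarithm arising from repeated squaring appears in the pricing problem of Kleinberg and Leighton \cite{kl}.

Our deterministic method combines a theorem of Kashin \cite{kashin} with $\ell_1$ decoding in the spirit of \cite{ct}. The lower bounds use the standard devices of independent blocks \cite{besbes} and resisting oracles \cite{ny}. To our knowledge, the perturbation rule, its analysis by level sets, the matching $\log\log$ construction, and the two minimax rates are new.

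\section{Preliminaries}
We use the model analyzed in \cite[Section 3]{menickelly}, in which no auxiliary sketch is available. We write $g_k$ for the true gradient $\nabla f(x_k)$. Except in Corollary~\ref{cor:align}, the vectors $g_k$ need not come from a function.

\begin{framework}[Linear bandit model]\label{fw}
For $k=1,2,\dots$:
\begin{enumerate}
\item The environment fixes a hidden $g_k\in\R^d$. It may use everything that occurred in earlier rounds, but not the random draws of round $k$ or later.
\item The decision-maker chooses a unit vector $s_k\in\R^d$.
\item The decision-maker observes $r_k=\ip{s_k}{g_k}$.
\end{enumerate}
\end{framework}

The dynamic regret and its signed version are
\[
D_K:=\sum_{k=1}^K\bigl(\|g_k\|-|r_k|\bigr)\ \le\ \bar D_K:=\sum_{k=1}^K\bigl(\|g_k\|-r_k\bigr).
\]
The quantity bounded by \eqref{eq:source} is $\bar D_K$. We prove upper bounds for $\bar D_K$ and lower bounds for $D_K$, so all results apply to both.\footnote{Our $D_K$ follows \cite[Equation (4)]{menickelly}. The residual $\|g_k-r_ks_k\|$, which is identified there with the instantaneous regret, is in general larger. By Cauchy--Schwarz, the residuals sum to at most $(2D_K\sum_k\|g_k\|)^{1/2}$.}
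The difficulty of a sequence is measured by
\[
W_K:=\|g_1\|+\sum_{k=1}^{K-1}\|g_{k+1}-g_k\|,\qquad G_K:=\max_{k\le K}\|g_k\|\le W_K.
\]
In the notation of \eqref{eq:source}, $W_K\le\|g_1\|+V_K$.

We write $e_1,\dots,e_d$ for the standard basis and set $\sgn(0)=1$, $x_+=\max\{x,0\}$, and $\log^+x=(\log x)_+$. For fixed $A>0$, the function
\begin{equation}\label{eq:persp}
x\mapsto x\Lambda(A/x),\quad\text{with value $0$ at $x=0$, is concave and nondecreasing on }[0,\infty).
\end{equation}
Indeed, it is the perspective of a concave function, and a nonnegative concave function on a half-line cannot decrease.

\section{A Randomized Method for Playing Framework~\ref{fw}}\label{sec:rand}
The following assumption is used only in the analysis. The method does not know $G$.

\begin{assumption}\label{ass:G}
There is a constant $G>0$ such that, almost surely, $\|g_k\|\le G$ for all $k$.
\end{assumption}

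The method groups the rounds into pairs. Regret is charged in both rounds of a pair, and the gradient may change between them.

\begin{algo}[Self-tuning perturbation method]\label{alg:rand}
Set $w_1=e_1$. For $t=1,2,\dots$:
\begin{enumerate}
\item \textbf{(Query the center.)} Play $s_{2t-1}=w_t$. Set $a_t=|r_{2t-1}|$ and $v_t=\sgn(r_{2t-1})w_t$.
\item \textbf{(Choose a radius.)} Define $b_t$ and $\sigma_t>0$ by
\[
b_t=\max_{1\le j<t}\frac{|z_j|}{(t-j)^2},\qquad
\sigma_t^2=\min\Bigl\{1,\ \frac1{t^2}+\frac{b_t}{2a_t}\Bigr\},
\]
where $b_1=0$, and $\sigma_t=1$ if $a_t=0$.
\item \textbf{(Query a perturbation.)} Draw $u_t$ uniformly from the unit \emph{ball} of the subspace $v_t^\perp$. Set $n_t=\|v_t+\sigma_tu_t\|$, play $s_{2t}=(v_t+\sigma_tu_t)/n_t$, and record the discrepancy $z_t=n_tr_{2t}-a_t$.
\item \textbf{(Update the center.)} Set $w_{t+1}=(v_t+\sgn(z_t)\sigma_tu_t)/n_t$.
\end{enumerate}
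\end{algo}

Because $u_t\perp v_t$, the new center is a unit vector. Up to drift, the last step gains a constant multiple of $|z_t|$ in reward and loses at most $a_t\sigma_t^2/2$ to curvature. The radius rule spends only part of each gain and spreads it over all future pairs. We measure the error of the center by
\[
y_t:=\sqrt{a_t^2+h_t^2}-a_t,\qquad\text{where } h_t:=\|(I-v_tv_t^\top)g_{2t}\|,
\]
and we put $y_0=0$. If $g_{2t}=g_{2t-1}$, then $y_t$ is exactly the regret of $v_t$. In all cases $0\le y_t\le h_t\le\|g_{2t}\|$.

The analysis rests on three lemmata, which are proved in the Appendix. The first holds for every realization. It charges the discrepancies and the increases of $y_t$ to the path length.

\begin{lemma}\label{lem:account}
Let $K\ge2$ and $T=\lfloor K/2\rfloor$. Algorithm~\ref{alg:rand} satisfies
\[
\sum_{t=1}^T|z_t|\le20W_K,\qquad
\sum_{t=1}^T(y_t-y_{t-1})_+\le15W_K,\qquad
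\bar D_K\le2\sum_{t=1}^Ty_t+35W_K.
\]
\end{lemma}

The second lemma is where randomization matters: the environment cannot conceal an error by making the discrepancy small. Let $\cF_t$ be the $\sigma$-field of everything determined before $u_t$ is drawn. In particular, $g_{2t}$ and $y_t$ are $\cF_t$-measurable.

\begin{lemma}\label{lem:smallball}
There are $\cF_{t+1}$-measurable random variables $\eta_t\ge0$ such that $\Prob(\eta_t>x\mid\cF_t)\le e^{-x}$ for all $x\ge0$ and, almost surely, $\zeta_t:=d|z_t|$ satisfies
\begin{equation}\label{eq:rec}
\zeta_t^2\ \ge\ e^{-2\eta_t}\,y_t\,\min\Bigl\{y_t,\ \frac{y_t}{t^2}+\max_{1\le j<t}\frac{\zeta_j}{(t-j)^2}\Bigr\}.
\end{equation}
An empty maximum is read as $0$.
\end{lemma}

While the error stays large, \eqref{eq:rec} roughly halves $\log(y_t/\zeta_t)$ at each step. The discrepancy therefore catches up with the error after a doubly logarithmic delay. The third lemma makes this precise for errors that fluctuate arbitrarily.

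\begin{lemma}\label{lem:level}
Let $\zeta_t,y_t,\eta_t$, $1\le t\le T$, be nonnegative numbers satisfying \eqref{eq:rec}, and let $y_0=0$. Suppose that $y_t\le H$ for all $t$ and $\sum_{t=1}^T(y_t-y_{t-1})_+\le U$, where $H,U>0$. Then
\[
\sum_{t=1}^Ty_t\le e^4\sum_{t=1}^T\zeta_t+2U\Lambda(TH/U)+\frac12\sum_{t=1}^Ty_t\eta_t.
\]
\end{lemma}

To state the main theorem, define
\[
\cB_K:=W_K\bigl(d+\Lambda(KG_K/W_K)\bigr)\ \le\ W_K\bigl(d+\Lambda(K)\bigr),
\]
with $\cB_K=0$ if $W_K=0$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:G}, Algorithm~\ref{alg:rand} satisfies
\[
\E[\bar D_K]\le4500\,\E[\cB_K]\qquad\text{for every }K\ge1.
\]
Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\bar D_K\le9000\,\cB_K+8G\log(1/\delta)\qquad\text{simultaneously for all }K\ge1.
\]
\end{theorem}

\begin{proof}
Since $\bar D_1\le2W_1$, we may take $K\ge2$. Let $T=\lfloor K/2\rfloor$ and $Y_T=\sum_{t\le T}y_t$. By Lemmata~\ref{lem:account} and~\ref{lem:smallball}, we may apply Lemma~\ref{lem:level} to almost every realization with $H=G_K$ and $U=15W_K$. Because $20e^4<1100$, this gives
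\begin{equation}\label{eq:Y}
Y_T\le1100\,\cB_K+\frac12\sum_{t=1}^Ty_t\eta_t.
\end{equation}
If $W_K=0$, then $Y_T=0$ and \eqref{eq:Y} is trivial.

Each $y_t$ is bounded and $\cF_t$-measurable, and $\E[\eta_t\mid\cF_t]\le1$. Taking expectations in \eqref{eq:Y} therefore yields $\E[Y_T]\le2200\,\E[\cB_K]$. The last inequality of Lemma~\ref{lem:account} now proves the first claim.

For $c\in[0,1/2]$, the tail bound on $\eta_t$ gives $\E[e^{c\eta_t}\mid\cF_t]\le(1-c)^{-1}\le e^{3c/2}$. Taking $c=y_t/(2G)$ shows that
\[
\exp\Bigl(\frac1{2G}\sum_{t=1}^Ty_t\bigl(\eta_t-\tfrac32\bigr)\Bigr),\qquad T=0,1,\dots,
\]
is a nonnegative supermartingale started at $1$. By Ville's maximal inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$. On that event,
\[
\sum_{t=1}^Ty_t\eta_t\le\tfrac32Y_T+2G\log(1/\delta)\qquad\text{for all }T.
\]
Substituting into \eqref{eq:Y} gives $Y_T\le4400\,\cB_K+4G\log(1/\delta)$, and Lemma~\ref{lem:account} completes the proof.
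\end{proof}

\subsection{Understanding Theorem~\ref{thm:main}}
Fix $d$ and $G$. For a bounded path length, the tuned bound \eqref{eq:source} is $\widetilde{\mathcal O}(K^{3/4})$, whereas Theorem~\ref{thm:main} gives $\mathcal O(\log\log K)$. For $W_K\in\mathcal O(\sqrt K)$, which leads to the exponent $7/8$ in \cite[Corollary 1]{menickelly}, it gives $\mathcal O(\sqrt K\log\log K)$.

Linearity in $W_K$ also yields a multiplicative statement. With sufficiently short steps, the chosen directions capture almost all of the cumulative gradient norm, up to an additive term.

\begin{corollary}\label{cor:align}
Let Assumption~\ref{ass:f} hold, fix $K$ and $\beta,\delta\in(0,1)$, and put $C_K=9000(d+\Lambda(K))$. Run Algorithm~\ref{alg:rand} with $g_k=\nabla f(x_k)$ and $x_{k+1}=x_k-\alpha r_ks_k$, where $0<\alpha\le\beta/(LC_K)$. Then, with probability at least $1-\delta$,
\[
\sum_{k=1}^K\ip{s_k}{g_k}\ge(1-\beta)\sum_{k=1}^K\|g_k\|-C_K\|g_1\|-8\sqrt{2L(f(x_1)-\inf f)}\,\log(1/\delta).
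\]
\end{corollary}

\begin{proof}
Since $\alpha\le1/L$, the values $f(x_k)$ do not increase. The standard inequality $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$ then bounds every $\|g_k\|$ by $G=\sqrt{2L(f(x_1)-\inf f)}$. Moreover, $\|g_{k+1}-g_k\|\le\alpha L\|g_k\|$, so $C_KW_K\le C_K\|g_1\|+\beta\sum_k\|g_k\|$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{A Deterministic Method for Playing Framework~\ref{fw}}\label{sec:det}
The environment can anticipate a deterministic perturbation and cancel its effect. We make this expensive by using directions along which every error is visible many times. Kashin's theorem \cite{kashin} (see also \cite[Lecture 4]{ball}) provides a universal $\kappa\in(0,1]$ and, for each $d$, two orthonormal bases $q_1,\dots,q_d$ and $q_{d+1},\dots,q_{2d}$ of $\R^d$ such that
\begin{equation}\label{eq:kashin}
\kappa\sqrt d\,\|h\|\le\sum_{i=1}^{2d}|\ip{q_i}{h}|\le2\sqrt d\,\|h\|\qquad\text{for all }h\in\R^d.
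\end{equation}
We fix such bases.

\begin{algo}[Fixed-radius method]\label{alg:det}
Given $\epsilon\in(0,1/(2\sqrt d)]$, set $\hat g_1=0$. For epochs $j=1,2,\dots$, each of $4d$ rounds:
\begin{enumerate}
\item \textbf{(Choose the center.)} Set $w=\hat g_j/\|\hat g_j\|$, or $w=e_1$ if $\hat g_j=0$.
\item \textbf{(Measure.)} For $i=1,\dots,2d$, play $w$ and then $(w+\epsilon q_i)/\|w+\epsilon q_i\|$. From the respective observations $r$ and $r'$, form $c_i=(\|w+\epsilon q_i\|r'-r)/\epsilon$.
\item \textbf{(Update the estimate.)} Let $\hat g_{j+1}$ be the least-norm minimizer of $h\mapsto\sum_{i=1}^{2d}|c_i-\ip{q_i}{h}|$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:det}
For every sequence $\{g_k\}$ and every $K$, Algorithm~\ref{alg:det} satisfies
\[
\bar D_K\le4\epsilon^2\sum_{k=1}^K\|g_k\|+\frac{80\sqrt d}{\kappa\epsilon}\,W_K.
\]
If $G_K\le G$ and $W_K\le W$, the choice $\epsilon=\min\{1/(2\sqrt d),(\sqrt d\,W/(KG))^{1/3}\}$ gives
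\[
\bar D_K\le\frac{160}{\kappa}\bigl(dW+(dW^2KG)^{1/3}\bigr).
\]
\end{theorem}

\begin{proof}
Put $g_0=0$. Let $\omega_j$ be the sum of $\|g_k-g_{k-1}\|$ over the rounds $k\le K$ of epoch $j$, so that $\sum_j\omega_j=W_K$. Consider a completed epoch $j$ with last gradient $\bar g_j$. If its $i$th perturbation is played in round $k$, then
\[
c_i-\ip{q_i}{\bar g_j}=\ip{q_i}{g_k-\bar g_j}+\epsilon^{-1}\ip{w}{g_k-g_{k-1}}.
\]
Expand $g_k-\bar g_j$ into increments and apply the upper bound in \eqref{eq:kashin} to each increment. This gives
\[
\sum_{i=1}^{2d}|c_i-\ip{q_i}{\bar g_j}|\le(2\sqrt d+\epsilon^{-1})\,\omega_j\le2\omega_j/\epsilon.
\]
The minimizer $\hat g_{j+1}$ fits the $c_i$ at least as well as $\bar g_j$. By the triangle inequality and the lower bound in \eqref{eq:kashin},
\[
\|\hat g_{j+1}-\bar g_j\|\le\frac{4\omega_j}{\kappa\epsilon\sqrt d}.
\]
This also holds for $j=0$ with $\bar g_0=0$ and $\omega_0=0$. Let $j(k)$ be the epoch of round $k$. Since $\|g_k-\bar g_{j(k)-1}\|\le\omega_{j(k)}$,
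\begin{equation}\label{eq:track}
\sum_{k=1}^K\|g_k-\hat g_{j(k)}\|\le4d\Bigl(1+\frac4{\kappa\epsilon\sqrt d}\Bigr)W_K\le\frac{20\sqrt d}{\kappa\epsilon}W_K.
\end{equation}

In epoch $j$ we have $\ip{w}{\hat g_j}=\|\hat g_j\|$, and hence $\|g_k\|-\ip{w}{g_k}\le2\|g_k-\hat g_j\|$. Also $\|s_k-w\|\le2\epsilon$. For $g_k\ne0$ it follows that
\begin{align*}
\|g_k\|-r_k=\frac{\|g_k\|}2\Bigl\|s_k-\frac{g_k}{\|g_k\|}\Bigr\|^2
&\le\|g_k\|\,\|s_k-w\|^2+2\bigl(\|g_k\|-\ip{w}{g_k}\bigr)\\
&\le4\epsilon^2\|g_k\|+4\|g_k-\hat g_j\|.
\end{align*}
Rounds with $g_k=0$ contribute nothing. Summing and using \eqref{eq:track} proves the first claim. For the stated $\epsilon$ we have $\epsilon^2KG\le(dW^2KG)^{1/3}$ and $\sqrt d\,W/\epsilon\le2dW+(dW^2KG)^{1/3}$, which proves the second.
\end{proof}

\section{Optimality of the Regret Bounds}\label{sec:lower}
Call a sequence $g_1,\dots,g_T$ a \emph{$T$-segment} if
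\[
\|g_1\|+\sum_{k=1}^{T-1}\|g_{k+1}-g_k\|+\|g_T\|\le6.
\]
The next lemma, proved in the Appendix, provides hard segments for each term in our upper bounds.

\begin{lemma}\label{lem:segments}
There is a universal $c>0$ such that the following hold for all $d\ge2$ and $T\ge1$.
\begin{enumerate}
\item[(i)] Some distribution on $T$-segments forces $\E[D_T]\ge c\min\{T,d\}$ for every deterministic method.
\item[(ii)] Some distribution on $T$-segments forces $\E[D_T]\ge c\Lambda(T)$ for every deterministic method.
\item[(iii)] If $T\ge d$, then every deterministic method has $D_T\ge c(dT)^{1/3}$ on some $T$-segment.
\end{enumerate}
\end{lemma}

Let $\mathcal R^{\rm rand}$ be the infimum, over randomized methods, of the supremum of $\E[D_K]$ over fixed sequences with $G_K\le G$ and $W_K\le W$. The methods may know $d$, $K$, $G$, and $W$. Define $\mathcal R^{\rm det}$ likewise for deterministic methods. We write $\asymp$ for equality up to universal constant factors.

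\begin{theorem}\label{thm:minimax}
For all $d\ge2$, $K\ge1$, and $0<G\le W\le KG$,
\begin{align*}
\mathcal R^{\rm rand}&\asymp\min\bigl\{KG,\ W\bigl(d+\Lambda(KG/W)\bigr)\bigr\},\\
\mathcal R^{\rm det}&\asymp\min\bigl\{KG,\ dW+(dW^2KG)^{1/3}\bigr\}.
\end{align*}
The same holds with $\bar D_K$ in place of $D_K$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:det}, the monotonicity in \eqref{eq:persp}, and the trivial bound $\bar D_K\le2KG$.

For the lower bounds, let $m=\lfloor W/G\rfloor$ and $T=\lfloor K/m\rfloor$. Then $mG\ge W/2$, $mT\ge K/2$, and $T\ge KG/(2W)$. Concatenate $m$ $T$-segments, multiply by $G/6$, and pad with zeros. The resulting sequence has $G_K\le G$ and $W_K\le mG\le W$.

Draw the segments independently from the distribution in Lemma~\ref{lem:segments}(i), or from that in (ii). Conditional on its random seed and on the earlier segments, any method is deterministic on the next segment. Averaging, and using $\Lambda(x/2)\ge\Lambda(x)/2$, we obtain
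\[
\mathcal R^{\rm rand}\ge\frac{cmG}6\min\{T,d\}\ge\frac c{12}\min\{KG,dW\},\qquad
\mathcal R^{\rm rand}\ge\frac{cmG}6\Lambda(T)\ge\frac c{24}W\Lambda(KG/W).
\]
Together these prove the randomized lower bound. They also apply to $\mathcal R^{\rm det}$.

If $T<d$, the first chain gives $\mathcal R^{\rm det}\ge cmTG/6\ge cKG/12$. If $T\ge d$, choose the segments successively by applying (iii) to the method in its current state. This gives
\[
\mathcal R^{\rm det}\ge\frac{cmG}6(dT)^{1/3}\ge\frac c{24}(dW^2KG)^{1/3},
\]
which, combined with the bound $\frac c{12}\min\{KG,dW\}$, completes the proof.
\end{proof}

The restriction on $W$ loses nothing. If $W<G$, one may replace $G$ by $W$. If $W>KG$, both values are of order $KG$ by monotonicity.

\section{Practical Considerations}
\subsection{Additional sketches}
Suppose that each $s_k$ is appended to an exogenous sketch, as in \cite[Section 4]{menickelly}. The projection of $g_k$ onto the enlarged subspace has norm at least $|r_k|$. Our upper bounds therefore remain valid if the methods ignore the extra measurements. Our lower bounds concern only the case of one measurement per round.

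\subsection{Cost and tuning}
Pair $t$ of Algorithm~\ref{alg:rand} takes $\mathcal O(d)$ operations, plus $\mathcal O(t)$ scalar operations if $b_t$ is computed naively. No matrix is stored and no subproblem is solved. Algorithm~\ref{alg:det} solves one $\ell_1$ regression per epoch and requires bases satisfying \eqref{eq:kashin}. Its optimal radius depends on $W/(KG)$, as does the optimal window in \eqref{eq:source}. We have not optimized constants or tested the methods numerically.

\section{Conclusions and Future Work}
With one exact directional derivative per round, the minimax cost of following a drifting gradient is of order $d+\log\log(KG/W)$ per unit of path length, up to the trivial cap. Deterministic methods must pay a power of the horizon, and the optimal power is $1/3$. Both rates improve on the UCB guarantee of \cite{menickelly}.

Our analysis assumes exact derivatives. In derivative-free optimization the measurement error can depend on the current direction, which Lemma~\ref{lem:smallball} does not allow, and we leave the optimal rate in that setting open. It would also be useful to identify classes of objectives on which the alignment in Corollary~\ref{cor:align} reduces the total number of oracle calls.

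\appendix

\section{Proof of Lemma~\ref{lem:account}}
\begin{proof}
Write $W=W_K$. If $K$ is even, then for this proof only define $g_{2T+1}=g_{2T}$ and $r_{2T+1}=\ip{w_{T+1}}{g_{2T}}$. Put
\[
\nu_t=\|g_{2t}-g_{2t-1}\|,\qquad\mu_t=\|g_{2t+1}-g_{2t}\|.
\]
All sums below run over $1\le t\le T$, and $\|g_1\|+\sum_t(\nu_t+\mu_t)\le W$. Define the nonnegative quantities
\[
Z=\sum_t|z_t|,\qquad B=\sum_ta_t\sigma_t^2,\qquad F=\sum_t(a_t-r_{2t-1}).
\]
The radius rule gives $a_t\sigma_t^2\le a_t/t^2+b_t/2$. Bounding the maximum in $b_t$ by a sum, and using $\sum_{n\ge1}n^{-2}\le2$ and $a_t\le W$, we get
\begin{equation}\label{eq:B}
B\le2W+Z.
\end{equation}

\emph{Discrepancies.} Since $\ip{v_t}{g_{2t-1}}=a_t$,
\begin{equation}\label{eq:z}
z_t=\xi_t+\sigma_t\ip{u_t}{g_{2t}},\qquad\text{where }\xi_t:=\ip{v_t}{g_{2t}-g_{2t-1}}.
\end{equation}
As $|\xi_t|\le\nu_t$, it follows that
\[
n_t\ip{w_{t+1}}{g_{2t}}=a_t+\xi_t+\sgn(z_t)(z_t-\xi_t)\ge a_t+|z_t|-2\nu_t.
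\]
From $1\le n_t^2\le1+\sigma_t^2\le2$ we have $\max\{1-\sigma_t^2/2,\,1/\sqrt2\}\le1/n_t\le1$. Therefore
\begin{equation}\label{eq:gain}
a_{t+1}\ge r_{2t+1}\ge a_t-\frac{a_t\sigma_t^2}2+\frac{|z_t|}{\sqrt2}-2\nu_t-\mu_t,
\end{equation}
where $a_{T+1}$ is read as $|r_{2T+1}|$. Sum the second inequality, noting that $\sum_t(r_{2t+1}-a_t)=r_{2T+1}-r_1-F$. With \eqref{eq:B}, this gives
\[
F+\frac Z{\sqrt2}\le r_{2T+1}-r_1+2\sum_t(\nu_t+\mu_t)+\frac B2\le3W+\frac B2\le4W+\frac Z2.
\]
Since $1/\sqrt2-1/2>1/5$, we conclude that
\begin{equation}\label{eq:FZB}
F+Z\le20W,\qquad B\le22W.
\end{equation}

\emph{Increases of the error.} Let $\tilde g_t=v_tv_t^\top g_{2t-1}+(I-v_tv_t^\top)g_{2t}$. This vector is within distance $\nu_t$ of both $g_{2t-1}$ and $g_{2t}$, and $y_t=\|\tilde g_t\|-a_t$. Thus $y_1\le\|g_1\|+\nu_1$. For $t<T$, \eqref{eq:gain} gives
\[
y_{t+1}-y_t\le(\nu_t+\mu_t+\nu_{t+1})+\frac{a_t\sigma_t^2}2+2\nu_t+\mu_t.
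\]
The right-hand side is nonnegative, so $\sum_t(y_t-y_{t-1})_+\le4W+B/2\le15W$.

\emph{Regret.} Both $\|g_{2t-1}\|$ and $\|g_{2t}\|$ are at most $a_t+y_t+\nu_t$. Also,
\[
r_{2t}=(a_t+z_t)/n_t\ge a_t-a_t\sigma_t^2/2-|z_t|.
\]
Pair $t$ therefore contributes at most
\[
2y_t+2\nu_t+(a_t-r_{2t-1})+a_t\sigma_t^2/2+|z_t|
\]
to $\bar D_K$. An unpaired last round contributes at most $2W$. By \eqref{eq:FZB},
\[
\bar D_K\le2\sum_ty_t+2W+(F+Z)+B/2+2W\le2\sum_ty_t+35W.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:smallball}}
\begin{proof}
If $h_t=0$, then $y_t=0$ and we take $\eta_t=0$. Otherwise, set
\[
\eta_t=\log^+\frac{\sigma_th_t}{\sqrt d\,|z_t|}.
\]
The quantities $\xi_t$, $\sigma_t$, and $h_t$ are $\cF_t$-measurable. By \eqref{eq:z}, the conditional law of $z_t$ is that of $\xi_t+\sigma_th_tX$, where $X$ is one coordinate of a uniform point in the unit ball of $\R^{d-1}$. The density of $X$ is largest at $0$, where it equals
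\[
\frac{\Gamma((d+1)/2)}{\sqrt\pi\,\Gamma(d/2)}\le\sqrt{\frac d{2\pi}}.
\]
The inequality follows from log-convexity, in the form $\Gamma((d+1)/2)^2\le\Gamma(d/2)\Gamma(d/2+1)$. Hence $z_t\ne0$ almost surely, and for $x\ge0$,
\[
\Prob(\eta_t>x\mid\cF_t)=\Prob\Bigl(|z_t|<\frac{e^{-x}\sigma_th_t}{\sqrt d}\Bigm|\cF_t\Bigr)\le\frac{2e^{-x}}{\sqrt d}\sqrt{\frac d{2\pi}}\le e^{-x}.
\]

By the definitions, $dz_t^2\ge e^{-2\eta_t}\sigma_t^2h_t^2$ and $h_t^2=y_t(y_t+2a_t)$. If $\sigma_t=1$, then $\sigma_t^2h_t^2\ge y_t^2$. If $\sigma_t<1$, then
\[
\sigma_t^2h_t^2=\Bigl(\frac1{t^2}+\frac{b_t}{2a_t}\Bigr)y_t(y_t+2a_t)\ge y_t\Bigl(\frac{y_t}{t^2}+b_t\Bigr).
\]
In either case,
\[
\zeta_t^2\ge d\,e^{-2\eta_t}y_t\min\{y_t,\ y_t/t^2+b_t\}\ge e^{-2\eta_t}y_t\min\{y_t,\ y_t/t^2+db_t\},
\]
which is \eqref{eq:rec}.
\end{proof}

\section{Proof of Lemma~\ref{lem:level}}
\begin{proof}
We bound the time that $y_t$ spends above each level and then integrate over the levels. Fix $\ell\in(0,H]$, and let $\tau_1<\dots<\tau_n$ be the indices $t$ with $y_t\ge\ell$. By \eqref{eq:rec}, each $\zeta_{\tau_i}$ is positive. Put $\tau_0=0$, $\psi_0=0$, and
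\[
\Delta_i=\tau_i-\tau_{i-1},\qquad\psi_i=\log^+(\ell/\zeta_{\tau_i}),\qquad1\le i\le n.
\]
At $t=\tau_i$, the minimum in \eqref{eq:rec} is at least $\ell e^{-\psi_{i-1}}/\Delta_i^2$. For $i=1$, this follows from the term $y_t/t^2$. For $i\ge2$, take $j=\tau_{i-1}$ and use $\min\{\ell,\zeta_{\tau_{i-1}}\}=\ell e^{-\psi_{i-1}}$. Taking logarithms in \eqref{eq:rec} now gives
\begin{equation}\label{eq:halve}
\psi_i\le\tfrac12\psi_{i-1}+\eta_{\tau_i}+\log\Delta_i.
\end{equation}

Define $\phi(x)=\int_0^x\min\{1,4/s\}\,ds$ for $x\ge0$. This function is increasing and concave with $\phi(0)=0$, and so it is subadditive. It satisfies
\[
\phi(x)\le\min\{x,\ 4+4\log(1+x)\},\qquad\phi(x)-\phi(x/2)\ge2\quad\text{for }x\ge4.
\]
Applying $\phi$ to \eqref{eq:halve} gives $\phi(\psi_i)\le\phi(\psi_{i-1}/2)+\eta_{\tau_i}+\phi(\log\Delta_i)$. Summing over $i$ and using $\psi_0=0$, we obtain
\begin{equation}\label{eq:count}
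2\,\#\{i:\psi_i\ge4\}\le\sum_{i=1}^n\bigl(\phi(\psi_i)-\phi(\psi_i/2)\bigr)\le\sum_{i=1}^n\eta_{\tau_i}+\sum_{i=1}^n\phi(\log\Delta_i).
\end{equation}

Let $N(\ell)=\#\{t:y_{t-1}<\ell\le y_t\}$ count the upcrossings of $\ell$, and let $\Psi(x)=x\Lambda(T/x)$ with $\Psi(0)=0$. If $\Delta_i=1$, then $\phi(\log\Delta_i)=0$. If $\Delta_i\ge2$, then $\tau_i$ is an upcrossing and $\phi(\log\Delta_i)\le4\Lambda(\Delta_i)$. Since $\sum_i\Delta_i\le T$, Jensen's inequality and \eqref{eq:persp} bound the last sum in \eqref{eq:count} by $4\Psi(N(\ell))$. Finally, $\psi_i<4$ implies $e^4\zeta_{\tau_i}>\ell$. Altogether,
\[
\#\{t:y_t\ge\ell\}\le\#\{t:e^4\zeta_t>\ell\}+\frac12\sum_{t:\,y_t\ge\ell}\eta_t+2\Psi(N(\ell)).
\]
Integrating over $\ell\in(0,H]$ yields
\[
\sum_ty_t\le e^4\sum_t\zeta_t+\frac12\sum_ty_t\eta_t+2\int_0^H\Psi(N(\ell))\,d\ell.
\]
We have $\int_0^HN(\ell)\,d\ell=\sum_t(y_t-y_{t-1})_+\le U$. By Jensen's inequality and \eqref{eq:persp}, the remaining integral is at most $H\Psi(U/H)=U\Lambda(TH/U)$.
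\end{proof}

\section{Proof of Lemma~\ref{lem:segments}}
We write $s_{k,i}$ for the $i$th coordinate of $s_k$ and put $\theta_k=(1-s_{k,1}^2)^{1/2}$. In a round with $g_k=e_1$, the regret is $1-|s_{k,1}|\ge\theta_k^2/2$.

\begin{proof}[Proof of (i)]
Let $n=\min\{T,\lfloor d/2\rfloor\}$ and let $g$ be uniform on the unit sphere. Set $g_k=g$ for $k\le n$ and $g_k=0$ afterward. Orthonormalize $s_1,\dots,s_n$ in order to obtain $p_1,\dots,p_n$. Whenever $s_k$ lies in the span of $p_1,\dots,p_{k-1}$, choose a new orthonormal vector $p_k$ by a fixed rule.

Then $p_k$ is a function of $\ip{p_1}{g},\dots,\ip{p_{k-1}}{g}$. Conditional on these values, the component of $g$ orthogonal to $p_1,\dots,p_{k-1}$ is rotationally invariant in that orthogonal complement. Thus
\[
\E\ip{p_k}{g}^2=\frac{1-\sum_{i<k}\E\ip{p_i}{g}^2}{d-k+1},
\]
which equals $1/d$ by induction. Since $s_k$ lies in the span of $p_1,\dots,p_k$, we get $\E[r_k^2]\le k/d\le1/2$. Hence $\E[D_T]\ge(1-1/\sqrt2)\,n$.
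\end{proof}

\begin{proof}[Proof of (ii)]
We hide a rare rotation of the gradient behind rapidly growing fluctuations of its length. Most such fluctuations are false alarms, and a method that reacts too strongly to them incurs regret.

\emph{One block.} Fix an integer $n\ge1$ and put
\[
\gamma_j=(2n)^{-4\cdot3^{\,n-j}}\quad(0\le j\le n),\qquad N=1/\gamma_0,\qquad\rho=\frac1{12N}.
\]
Then $\gamma_{j-1}=\gamma_j^3$ and $\gamma_j\le(2n)^{-4}\le1/16$. Draw $J\in\{0,\dots,n\}$ with
\[
\Prob(J=n)=\rho,\qquad\Prob(J=j)=\frac{\rho}{n\gamma_j}\quad(1\le j<n).
\]
These probabilities sum to at most $1/6$, so $\Prob(J=0)\ge5/6\ge\rho/(n\gamma_0)$. Let $\chi_1,\dots,\chi_n$ be uniform on $[0,1]$, independent of each other and of $J$. The block consists of
\[
g_j=\bigl(1+\gamma_j\chi_j\mathbf 1\{j\le J\}\bigr)e_1+\mathbf 1\{J=n\}\,e_2,\qquad1\le j\le n.
\]
Define its \emph{cost} as the length of the path $e_1,g_1,\dots,g_n,e_1$. The cost is at most $2\sum_{j=1}^J\gamma_j+2\cdot\mathbf 1\{J=n\}$. It is therefore $0$ if $J=0$, at most $3\gamma_J$ if $1\le J<n$, and at most $3$ in all cases. Its expectation is at most $6\rho=1/(2N)$.

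\emph{Regret on one block.} We claim that every deterministic method has expected regret at least $\rho n/100$ on a block. Let $Q$ be the law of the interaction under the reference sequence $g_j=(1+\gamma_j\chi_j)e_1$, $1\le j\le n$.

Suppose first that $\E_Q[\theta_j]\ge\gamma_j/(8n)$ for some $j$. Conditional on $J=j-1$, the action $s_j$ has the same law as under $Q$, and $g_j=e_1$. The expected regret is then at least
\[
\frac{\rho}{n\gamma_{j-1}}\cdot\frac12\Bigl(\frac{\gamma_j}{8n}\Bigr)^2=\frac{\rho}{128n^3\gamma_j}\ge\frac{\rho n}8.
\]

Suppose instead that $\E_Q[\theta_j]<\gamma_j/(8n)$ for all $j$. Let $Q'$ be the law of the interaction conditional on $J=n$. Given the earlier observations, $r_j$ is uniform under $Q$ on an interval of length $\gamma_j|s_{j,1}|$. Under $Q'$ this interval is translated by $s_{j,2}$. The total variation distance between the two conditional laws is at most $2\theta_j/\gamma_j$. This is trivial if $\theta_j\ge1/2$, and otherwise it follows from $|s_{j,1}|\ge1/2$ and $|s_{j,2}|\le\theta_j$.

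Couple the observations round by round until they first differ. The laws of the action sequence under $Q$ and $Q'$ are then at total variation distance at most
\[
\sum_{j=1}^n\frac{2\,\E_Q[\theta_j]}{\gamma_j}\le\frac14.
\]
Markov's inequality gives $Q(\max_j\theta_j>1/2)\le1/4$. Hence $Q'(\max_j\theta_j\le1/2)\ge1/2$. On this event each line $\R s_j$ makes an angle of at most $30^\circ$ with $\R e_1$, whereas $\R g_j$ makes an angle of at least $\arctan(16/17)>40^\circ$ with $\R e_1$. Every round then has regret at least $\sqrt2(1-\cos10^\circ)>1/50$. The expected regret is at least $\rho\cdot\frac12\cdot\frac n{50}$, which proves the claim.

\emph{Assembling a segment.} Draw $N$ independent blocks and concatenate them. Replace a block by $n$ copies of $e_1$ if the blocks drawn before it have total cost greater than $1$. The retained blocks have total cost at most $4$. Adding $2$ for the moves between $0$ and $e_1$ shows that the result is always an $nN$-segment.

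By Markov's inequality, each block is retained with probability at least $1/2$. This event is determined by the earlier blocks, so the claim applies conditionally on them. The total expected regret is at least
\[
N\cdot\frac12\cdot\frac{\rho n}{100}=\frac n{2400}.
\]
For $T\ge2^{12}$, take the largest $n$ with $n(2n)^{4\cdot3^n}\le T$ and pad with zeros. The double logarithm of $n(2n)^{4\cdot3^n}$ is $\mathcal O(n)$, so maximality implies that $n$ is at least a universal constant times $\Lambda(T)$. For $T<2^{12}$, $\Lambda(T)$ is bounded and (ii) follows from (i).
\end{proof}

\begin{proof}[Proof of (iii)]
Let $n=\lfloor(dT)^{1/3}\rfloor$, so that $1\le n\le T$. Let $s_1,\dots,s_T$ be the actions of the method on the constant segment $g_k=e_1$. If $\sum_k\theta_k^2\ge n/64$, this segment already has $D_T\ge n/128$.

Otherwise, consider $\lfloor T/n\rfloor\ge T/(2n)$ disjoint windows of $n$ consecutive rounds. Some window $I$ has $\sum_{k\in I}\theta_k^2\le n^2/(32T)$. Since $d-1\ge d/2$, some coordinate $i\ge2$ has $\sum_{k\in I}s_{k,i}^2\le n^2/(16dT)$. By Cauchy--Schwarz,
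\[
\sum_{k\in I}|s_{k,i}|\le\sqrt{\frac{n^3}{16dT}}\le\frac14.
\]
Define $g_k=e_1+e_i-s_{k,i}s_k$ for $k\in I$, and $g_k=e_1$ otherwise. The sum in the definition of a segment is at most $2+2+2\sum_{k\in I}|s_{k,i}|<6$.

In every round $\ip{s_k}{g_k}=s_{k,1}$. By induction, the method makes the same observations and takes the same actions as on the constant segment. Its regret on the new segment is at least
\[
\sum_{k\in I}\bigl(\sqrt2-|s_{k,i}|-1\bigr)\ge(\sqrt2-1)n-\frac14\ge\frac n7.
\]
In both cases $D_T\ge n/128\ge(dT)^{1/3}/256$.
\end{proof}

\end{document}
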